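# Token-Level Weak-to-Strong Transfer Is Optimal up to a Sharp $\log^2 H$ Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-to-strong transfer adds the logit shift that a small model learns in reinforcement learning (RL) to the logits of a larger student. The usual justification concerns complete responses, but the shift is applied one token at a time. We determine the worst-case price of this substitution when the small base model is calibrated to the student. For responses of length $H$, the worst-case squared Hellinger error of token-level steering, per nat of teacher change, is at most $O(\log^2H)$ times that of the best policy obtainable by unlimited search or training. The bound requires no independence, mixing, or bounded likelihood ratios. We prove a matching lower bound for every decoder that reads student logits only along its own output. The upper bound comes from a multiscale inequality valid for any locally normalized sampler. For large teacher changes, we prove that steering raises a pass rate $J$ to at least $J^F$ on tasks that combine the teacher's plan with the student's knowledge, where $F$ measures how far ahead the student's logits are informative. This exponent is optimal for $F\le1$, and steering can be exponentially harmful as soon as $F>1$.

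## 1 Introduction

RL is cheaper on small language models than on large ones. Several recent methods therefore train a small model and transfer the change in its log probabilities to a stronger student (Feng et al., 2026; Yu et al., 2026). Yang et al. (2026) observe that applying this change during decoding, with all models frozen, broadly tracks the performance of the distilled student. They use the steered policy to select teachers and to generate data for rejection fine-tuning (RFT).

Their theory shows that, at fixed prefixes, a linear-softmax student whose features cover the teacher's change converges to the steered policy. It leaves open *whether the steered policy is a good use of the teacher at all*. The reward recovered from a teacher pair is a function of the complete response. Steering normalizes after each token and ignores how the student will continue. Adding up the resulting errors loses a factor of $H$ in squared Hellinger distance.

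We compare steering with the best possible transfer. Our modeling assumption is that the weak base model is the student averaged over the features of the prompt that the weak model cannot resolve. Some error is then unavoidable, because a behavior that the teacher prefers may conflict with what the student knows. We show that steering magnifies this unavoidable error only polylogarithmically.

The paper makes three contributions.

- **A local-to-global inequality.** For arbitrary token weights, the distance between local and global normalization is bounded by a sum over $O(\log H)$ scales. Within each scale, errors add in squares (Theorem 1).
- **The sharp price of token-level transfer.** Under calibration, steering is within $O(\log^2H)$ of optimal (Theorem 2). No gate, guidance strength, or other one-pass rule improves this order (Theorem 3).
- **A power law for hard tasks.** We give a horizon-free improvement in pass rate and the exact threshold at which it can fail (Theorem 4). RFT preserves the improvement (Corollary 5).

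## 2 Related Work

**Weak-to-Strong Guidance and Distillation.** Logit arithmetic with a pair of small models appears in DExperts, emulated fine-tuning, and proxy-tuning (Liu et al., 2021; Mitchell et al., 2024; Liu et al., 2024). For a single prediction it is the classical correction for a change of prior (Saerens et al., 2002). Direct-OPD derives a sequence-level objective and implements a zero-discount surrogate (Feng et al., 2026). Yu et al. (2026) and Yang et al. (2026) work with the token-level policy. We bound the gap between these two targets, including the change in the distribution of prefixes.

**Local and Global Normalization.** Locally normalized products of policies are known to be biased. Kurennoy et al. (2026) compute this bias for nearby policies on a fixed tree and analyze Metropolis–Hastings corrections. Backtracking and particle methods correct imperfect guidance with additional computation (Rohatgi et al., 2025; Golowich et al., 2026). Zhu and Lu (2026) obtain efficient sampling under Bellman error $O(1/H)$. Our results concern the uncorrected sampler. We know of no earlier polylogarithmic comparison between that sampler and optimal transfer.

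**Martingale and Information Inequalities.** Our dyadic expansion follows the Rademacher–Menshov method and its martingale form in Peligrad, Utev and Wu (2007). Those arguments use $L^p$ norms with $p\ge2$. We add a stopping argument to handle Hellinger distance when only first moments are available. The lower bound draws on the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970) and its use for vector-valued paraproducts (Nazarov et al., 2002; Mei, 2006). Theorem 4 extends the contraction bound of Cohen et al. (1993) through a decomposition in the spirit of Kalikow (1990).

## 3 Preliminaries

**Token-Level and Sequence-Level Transfer.** A prompt $x\sim\mathcal D$ receives a response $y$ of $H$ tokens from a finite vocabulary. Write $\pi_0$ for the student, $p$ for the weak base model, and $q$ for the trained weak teacher. At a response prefix $s$, define
$$
w(a\mid x,s)=\pi_0(a\mid x,s)\frac{q(a\mid s)}{p(a\mid s)},\qquad z(x,s)=\sum_a w(a\mid x,s).
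$$
Weights of strings are products of token weights. The two transfer policies are
$$
\pi_{\rm tok}(a\mid x,s)=\frac{w(a\mid x,s)}{z(x,s)},\qquad \pi_{\rm seq}(y\mid x)\propto w(y\mid x).
$$
If a normalizer vanishes, we use $\pi_0$ instead.

The first policy is inference-time steering. The second maximizes the sequence-level Direct-OPD objective with unit KL coefficient. In particular, if $q\propto p\,e^{r/\beta}$, then $\pi_{\rm seq}\propto\pi_0e^{r/\beta}$ is the student's own KL-regularized optimum for the reward $r$.

**Calibrated Weak Models.** The weak models see the response prefix but only a coarse description of the prompt. We condition on that description throughout, so $p$ and $q$ do not depend on $x$. The base model is *calibrated* if
$$
p(y)=\mathbb E_{x\sim\mathcal D}\,\pi_0(y\mid x)>0\quad\text{for every }y. \tag{1}
$$
Exact maximum-likelihood distillation of the student into the weak model gives (1). So does exact pretraining of both models on a common distribution. The teacher $q$ is arbitrary, and $\kappa=D_{\rm KL}(q\|p)$ denotes its sequence-level change.

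**Ideal Transfer.** Let $\mathcal D_s(dx)=\mathcal D(dx)\pi_0(s\mid x)/p(s)$ be the law of the prompt given that the student writes $s$. The *ideal transfer* is
$$
\mathbb Q(dx,y)=q(y)\,\mathcal D_y(dx)=\mathcal D(dx)\,w(y\mid x).
$$
Under $\mathbb Q$, responses occur with the teacher's frequencies, and each response is correct as often as when the student writes it.

For a verifier $R(x,y)\in[0,1]$, put $J(\pi)=\mathbb E_{\mathcal D\otimes\pi}R$ and $J^\star=\mathbb E_{\mathbb Q}R$. We use $D_{\rm H}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, which satisfies $D_{\rm TV}^2\le D_{\rm H}^2\le D_{\rm KL}$.

## 4 Method

### 4.1 The Best Possible Transfer

We allow generation to start from any prefix $s$, with any teacher $q$ on its continuations. The ideal transfer is then $\mathbb Q_{s,q}(dx,y)=q(y)\mathcal D_{sy}(dx)$, and a policy has error
$$
\mathcal E_{s,q}(\pi)=D_{\rm H}^2(\mathbb Q_{s,q},\mathcal D_s\otimes\pi).
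$$
The prompt marginal of $\mathbb Q_{s,q}$ is $Z_{s,q}\mathcal D_s$, where
$$
Z_{s,q}(x)=\sum_y\pi_0(y\mid x,s)\frac{q(y)}{p(y\mid s)}.
$$
A policy cannot change the distribution of prompts. Data processing therefore gives
$$
\min_\pi\mathcal E_{s,q}(\pi)=\mathbb E_{\mathcal D_s}\big(\sqrt{Z_{s,q}}-1\big)^2. \tag{2}
$$
The minimum is attained by $\pi_{\rm seq}$, which is the conditional law of $\mathbb Q_{s,q}$ given $x$.

### 4.2 Comparing Steering with the Optimum

We measure error per nat of teacher change:
$$
\eta_{\rm opt}=\sup_{s,q}\frac{\min_\pi\mathcal E_{s,q}(\pi)}{D_{\rm KL}(q\|p(\cdot\mid s))},\qquad
\eta_{\rm tok}=\sup_{s,q}\frac{\mathcal E_{s,q}(\pi_{\rm tok})}{D_{\rm KL}(q\|p(\cdot\mid s))}.
$$
Both suprema exclude $q=p(\cdot\mid s)$. The coefficient $\eta_{\rm opt}\le1$ is a limit on every transfer method, including full RL on the student.

These definitions also cover the support-aware gate and guidance strength of Yang et al. (2026). Steering with a gated signal $\lambda\widetilde\Delta$ is exactly $\pi_{\rm tok}$ for the effective teacher $q'(a\mid s)\propto p(a\mid s)e^{\lambda\widetilde\Delta(a\mid s)}$. Our bounds apply with $q'$ in place of $q$.

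## 5 Theoretical Justification

Let $L=1+\lceil\log_2H\rceil$. For $0\le\ell<L$, let $\mathcal I_\ell$ divide $[0,H]$ into consecutive segments of length $2^\ell$, with the last possibly shorter. Our first result does not assume calibration.

**Theorem 1 (Local-to-global inequality).** *Let $w(a\mid x,s)\ge0$ be arbitrary token weights, and let $\pi_{\rm tok}$ be their local normalization. Suppose that*
$$
\mathbb M_t(dx,s)=\mathcal D(dx)\,w(s\mid x)/k_t(x),\qquad |s|=t,
$$
*are probability laws for some positive functions $k_t$, with $k_0=1$. Write $\mathbb M_u|_t$ for the marginal of the prompt and first $t$ tokens, and set*
$$
c(t,u)=D_{\rm H}^2(\mathbb M_t,\mathbb M_u|_t),\qquad c_\ell=\sum_{[t,u]\in\mathcal I_\ell}c(t,u).
$$
*Then*
$$
D_{\rm H}(\mathbb M_H,\mathcal D\otimes\pi_{\rm tok})\le15\sum_{\ell=0}^{L-1}\sqrt{c_\ell}.
$$

*Remark (Scope).* Taking $k_t(x)=\sum_{|s|=t}w(s\mid x)$ compares $\pi_{\rm tok}$ with $\pi_{\rm seq}$ for any three softmax models. The theorem applies equally to tempered sampling and products of experts. The triangle inequality alone gives $\sum_t\sqrt{c(t,t+1)}$, which can be as large as $\sqrt{Hc_0}$.

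**Theorem 2 (Near-optimality of steering).** *Under (1),*
$$
\eta_{\rm opt}\le\eta_{\rm tok}\le225\,L^2\,\eta_{\rm opt}.
$$
*Consequently, for every teacher and every verifier,*
$$
|J(\pi_{\rm tok})-J^\star|\le15L\sqrt{\eta_{\rm opt}\kappa},\qquad
|J(\pi_{\rm tok})-J(\pi_{\rm seq})|\le16L\sqrt{\eta_{\rm opt}\kappa}.
$$

*Remark (Evaluation before training).* The last inequality says when frozen-model steering predicts the result of exact sequence-level training. It holds for all teacher checkpoints simultaneously. For a given checkpoint, the proof uses only the unavoidable errors (2) of its dyadic segments, averaged over its own prefixes. The student need not be close to either weak model: Section 6 gives an example where $\eta_{\rm opt}$ stays small while their response laws become singular.

A *one-pass decoder* generates from left to right. It learns about the prompt only through the student's next-token distributions at prefixes of its own output. It may know the weak models, the verifier, and the law of the student.

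**Theorem 3 (Matching lower bound).** *There are constants $c,C>0$ such that, for arbitrarily large $H$, there is a calibrated student on a binary vocabulary with*
$$
\eta_{\rm opt}\le C/\log^2H.
$$
*For this student there are a teacher with $\kappa\le1/4$ and a verifier such that $J^\star\ge1/2+c$, while every one-pass decoder scores exactly $1/2$. In particular, $\eta_{\rm tok}/\eta_{\rm opt}=\Omega(\log^2H)$.*

Theorem 2 is informative when $L^2\eta_{\rm opt}\kappa$ is small. On hard tasks $\kappa$ can be large, and a multiplicative guarantee is more useful.

**Foresight.** For a response $y$ extending $s$, let $K_s(\cdot\mid y)$ be the law of the random vector $\pi_0(\cdot\mid x,s)$ when $x\sim\mathcal D_y$. Define
$$
\gamma_k=\max D_{\rm TV}\big(K_s(\cdot\mid y),K_s(\cdot\mid y')\big),\qquad F=\sum_{k=0}^{H-1}\gamma_k.
$$
The maximum is over all $s$ and all extensions $y,y'$ that agree on the next $k$ tokens, or on all remaining tokens if there are fewer. Thus $\gamma_k$ measures what the current logits reveal about the response beyond those tokens. We call $F$ the student's *foresight*.

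A *plan task* has verifier $R(x,y)=\mathbf 1\{y\in G\}\,\mathrm{Valid}(x,y)$, where validity is binary. The student always produces valid responses. The teacher has learned the plan, meaning that $q=p(\cdot\mid G)$.

**Theorem 4 (Power law and sharp threshold).** *Under (1), every teacher satisfies*
$$
D_{\rm KL}(\mathbb Q\,\|\,\mathcal D\otimes\pi_{\rm tok})\le F\kappa.
$$
*Hence $\eta_{\rm tok}\le F$, and on every plan task*
$$
J(\pi_{\rm tok})\ge J(\pi_0)^F.
$$
*For each $F\in(0,1]$, no policy can guarantee a smaller exponent. For each $F_0>1$, there are plan tasks with $F\le F_0$ and $J(\pi_{\rm tok})\le e^{-\Omega(H)}J(\pi_0)$.*

*Remark (Sampling efficiency).* The unguided student needs $e^\kappa$ rollouts on average to produce one verified response. Steering needs at most $e^{F\kappa}$.

**Corollary 5 (Transfer into the student).** *On a plan task, let $\Pi$ be a finite policy class containing $\pi_{\rm tok}$. Let $\widehat\pi\in\Pi$ maximize the likelihood of $M$ independent verified pairs from $\mathcal D\otimes\pi_{\rm tok}$. With probability at least $1-\delta$,*
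$$
J(\widehat\pi)\ge J(\pi_0)^F\exp\!\Big(-\frac{\log(|\Pi|/\delta)}{M}\Big).
$$

The requirement $\pi_{\rm tok}\in\Pi$ plays the role of the coverage condition of Yang et al. (2026). The distribution of accepted responses need not belong to $\Pi$.

Section 6 proves the sharpness claims of Theorem 4. Appendix A contains the remaining proofs.

## 6 Worked Examples

**Steering can succeed when both models fail.** Take a vocabulary of size $V$. At each position, independently with probability $\delta$, the prompt dictates a uniformly random token. The student emits dictated tokens and is uniform elsewhere, so $p$ is uniform. A response is valid if it matches all dictated tokens. The plan is to avoid token 1.

Given the response, the student's distribution at a position is a point mass on the observed token with probability $\delta$, and is uniform otherwise. Hence $F=\delta$ and $\eta_{\rm opt}\le\delta$ at every horizon. The pass rates are
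$$
J(\pi_0)=(1-1/V)^H,\qquad J(q)=(1-\delta+\delta/V)^H,\qquad J(\pi_{\rm tok})=(1-\delta/V)^H.
$$
Steering solves every prompt that never dictates token 1, and no policy solves any other prompt. Since $\log J(\pi_{\rm tok})/\log J(\pi_0)\to\delta$ as $V\to\infty$, the exponent $F$ is optimal. With $H=\lceil V/\sqrt\delta\rceil$, the three pass rates tend to $e^{-1/\sqrt\delta}$, $0$, and $e^{-\sqrt\delta}$.

**Steering can hurt just above the threshold.** This example is an instance of Simpson's paradox. Fix $0<\delta<1/10$. A prompt contains a uniform sign $\sigma$ and two further signs $b_{-1},b_{+1}$, with
$$
\Pr(b_a=+1\mid\sigma)=\tfrac12+4\delta\sigma-\delta a.
$$
The student emits $a\in\{\pm1\}$ with probability $\frac12+\frac14a\sigma$, then emits $b_a$. Validity requires the second token to equal $b_a$. The plan requires it to equal $+1$.

Under the student, $\mathbb E[\sigma\mid a]=a/2$. Thus $p(+1\mid a)=\frac12+\delta a$, and the teacher favors $a=+1$. Steering raises $\mathbb Ea$ from zero to a positive value. The pass rate of either policy is $\frac12-\delta\,\mathbb Ea$, so steering strictly lowers it.

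Now concatenate $H/2$ independent copies. The ratio of pass rates becomes $e^{-\Omega(H)}$. Given $a$, the second token changes the posterior of $\sigma$ by $O(\delta)$. The student's distribution at the second position is determined by the token emitted there. Therefore $\gamma_0\le1$, $\gamma_1=O(\delta)$, and $\gamma_k=0$ for $k\ge2$. Choosing $\delta$ small gives $F\le F_0$.

## 7 Conclusion

For calibrated weak models, the worst-case price of transferring a policy shift one token at a time is $\Theta(\log^2H)$. When foresight is below one, steering also gives a power-law improvement in pass rate on plan tasks, and rejection fine-tuning retains it.

Exact calibration is an idealization, and only Theorem 1 dispenses with it. The ratio in Theorem 2 compares worst cases over teachers and prefixes, so it is not a multiplicative guarantee for each individual teacher. We have not measured $\eta_{\rm opt}$ or $F$ on trained language models.

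## A Proofs for Theoretical Justification

We first state two lemmas and deduce the upper bounds from them. The proofs of the lemmas and the lower-bound construction follow.

### A.1 Supporting Lemmas

**Lemma A.1 (Predictable densities).** *Let $N=2^n$, let $(\mathcal G_t)_{t=0}^N$ be a filtration, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal G_t]$. Suppose $S_0=1$ and each $S_t$, $t\ge1$, is nonnegative, integrable, and $\mathcal G_{t-1}$-measurable. With $\mathcal I_\ell$ the dyadic partitions of $[0,N]$, put*
$$
c(t,u)=\mathbb E\big(\sqrt{\mathbb E_tS_u}-\sqrt{S_t}\big)^2,\qquad
c_\ell=\sum_{[t,u]\in\mathcal I_\ell}c(t,u),\qquad
\varepsilon=\sum_{\ell=0}^n\sqrt{c_\ell}.
$$
*Then $\|\sqrt{S_N}-1\|_2\le15\varepsilon$.*

**Lemma A.2 (Contraction across token positions).** *Let $K$ be a Markov kernel on strings of length $r$. Let $\gamma_0\ge\dots\ge\gamma_r=0$ satisfy $D_{\rm TV}(K(\cdot\mid y),K(\cdot\mid y'))\le\gamma_k$ whenever $y_{1:k}=y'_{1:k}$. For laws $q$ and $p>0$ on these strings, let $\kappa_k$ be the $k$-th chain-rule term of $D_{\rm KL}(q\|p)$. Then*
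$$
D_{\rm KL}(qK\|pK)\le\sum_{k=1}^r\gamma_{k-1}\kappa_k.
$$

### A.2 Proofs of the Main Upper Bounds

**Proof of Theorem 1.** Work under $\mathcal D\otimes\pi_{\rm tok}$ with $\mathcal G_t=\sigma(x,y_{1:t})$. The density of $\mathbb M_t$ on $\mathcal G_t$ is
$$
S_t=\frac1{k_t(x)}\prod_{i=0}^{t-1}z(x,y_{1:i}).
$$
It does not depend on $y_t$, so it is $\mathcal G_{t-1}$-measurable. The density of $\mathbb M_u|_t$ is $\mathbb E_tS_u$. The two definitions of $c(t,u)$ therefore agree, and the distance to be bounded is $\|\sqrt{S_H}-1\|_2$. Extend $S_t$ and $\mathcal G_t$ constantly to time $2^{L-1}$ and apply Lemma A.1. ∎

**Proof of Theorem 2.** Calibration allows $k_t=1$, which gives $\mathbb M_t(dx,s)=q(s)\mathcal D_s(dx)$ and $\mathbb M_H=\mathbb Q$.

For a prefix $s$ of length $t$, let $q^{s,u}$ continue with $q$ until position $u$ and with $p$ afterward. Summing out the continuation gives
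$$
\mathbb M_u|_t(dx,s)=q(s)\,Z_{s,q^{s,u}}(x)\,\mathcal D_s(dx).
$$
By (2),
$$
c(t,u)=\sum_{|s|=t}q(s)\min_\pi\mathcal E_{s,q^{s,u}}(\pi)
\le\eta_{\rm opt}\sum_{|s|=t}q(s)\,D_{\rm KL}\big(q^{s,u}\|p(\cdot\mid s)\big).
$$
The KL chain rule yields $c_\ell\le\eta_{\rm opt}\kappa$ for each $\ell$. Theorem 1 then gives
$$
D_{\rm H}(\mathbb Q,\mathcal D\otimes\pi_{\rm tok})\le15L\sqrt{\eta_{\rm opt}\kappa}.
$$

Starting from a prefix $s$ produces another calibrated problem, with prompt law $\mathcal D_s$. Its horizon and optimal coefficient are no larger, so the same argument bounds $\eta_{\rm tok}$. The inequality $\eta_{\rm opt}\le\eta_{\rm tok}$ is immediate. The reward bounds follow from $D_{\rm TV}\le D_{\rm H}$ and $D_{\rm H}^2(\mathbb Q,\mathcal D\otimes\pi_{\rm seq})\le\eta_{\rm opt}\kappa$. ∎

**Proof of the inequalities in Theorem 4.** The density formula above gives
$$
D_{\rm KL}(\mathbb Q\|\mathcal D\otimes\pi_{\rm tok})=\sum_{t=0}^{H-1}\mathbb E_{\mathbb Q}\log z(x,y_{1:t}).
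$$
Fix $s$ with $q(s)>0$, and let $q_s,p_s$ be the laws of its continuation. The normalizer $z(x,s)$ is a function of the vector $\pi_0(\cdot\mid x,s)$. This vector has law $q_sK_s$ under $\mathbb Q$ given $s$, and law $p_sK_s$ under $\mathcal D_s$.

Calibration gives $\mathbb E_{\mathcal D_s}z(x,s)=1$. The variational formula for KL therefore implies
$$
\mathbb E_{\mathbb Q}[\log z(x,s)\mid s]\le D_{\rm KL}(q_sK_s\|p_sK_s).
$$
Apply Lemma A.2, average over $s$, and sum over $t$. With $\kappa_j$ the chain-rule terms of $\kappa$, the total is at most
$$
\sum_{t=0}^{H-1}\sum_{k=1}^{H-t}\gamma_{k-1}\kappa_{t+k}\le F\kappa.
$$
Applying this bound from each prefix gives $\eta_{\rm tok}\le F$.

On a plan task, $J(\pi_0)=p(G)=e^{-\kappa}$ and $\mathbb Q(R=1)=1$. Data processing through $R$ gives $-\log J(\pi_{\rm tok})\le F\kappa$. ∎

**Proof of Corollary 5.** We use the likelihood-ratio relation behind the EM view of policy improvement (Dayan and Hinton, 1997). For one verified pair and any $\pi$,
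$$
\mathbb E\frac{\pi(y\mid x)}{\pi_{\rm tok}(y\mid x)}\le\frac{J(\pi)}{J(\pi_{\rm tok})}.
$$
By independence and Markov's inequality, $\pi$ has likelihood at least that of $\pi_{\rm tok}$ with probability at most $(J(\pi)/J(\pi_{\rm tok}))^M$. A union bound gives $J(\widehat\pi)\ge(\delta/|\Pi|)^{1/M}J(\pi_{\rm tok})$ with probability at least $1-\delta$. Apply Theorem 4. ∎

### A.3 Proofs of the Supporting Lemmas

**Proof of Lemma A.1.**

**Stopping.** Put $X_t=\sqrt{S_t}$. Let $\nu\ge1$ be the first time that $X_t>2$, or $N$ if there is none. Set
$$
B=\{X_\nu>2\},\qquad a=\|X_\nu-1\|_2<\infty.
$$
Then $\|X_\nu\mathbf 1_B\|_2\le2a$.

Let $\nu_\ell$ be $\nu$ rounded up to a multiple of $2^\ell$. These are stopping times, with $\nu_0=\nu$ and $\nu_n=N$. The segment $[\nu_\ell,\nu_{\ell+1}]$ is determined by $\nu_\ell$ and is either a point or a member of $\mathcal I_\ell$. Since $B\in\mathcal G_{\nu_\ell}$,
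$$
\|X_{\nu_{\ell+1}}\mathbf 1_B\|_2
=\Big\|\sqrt{\mathbb E[S_{\nu_{\ell+1}}\mid\mathcal G_{\nu_\ell}]}\,\mathbf 1_B\Big\|_2
\le\|X_{\nu_\ell}\mathbf 1_B\|_2+\sqrt{c_\ell}.
$$
Consequently,
$$
\|X_{\nu_\ell}\mathbf 1_B\|_2\le2a+\varepsilon\qquad(0\le\ell\le n). \tag{3}
$$

**Dyadic expansion.** Let $d(t,u)=\mathbb E_tS_u-S_t$. In the sums below, $I=[t,u]$ ranges over dyadic segments of length at least two, and $m$ is its midpoint. We have
$$
d(t,m)+d(m,u)-d(t,u)=d(m,u)-\mathbb E_td(m,u).
$$
Predictability gives $d(t,t+1)=S_{t+1}-S_t$. Telescoping across scales therefore yields
$$
S_N-1=d(0,N)+\sum_I\big(d(m,u)-\mathbb E_td(m,u)\big). \tag{4}
$$
Telescoping along $\nu_0,\dots,\nu_n$ yields
$$
S_N-S_\nu=\sum_I(S_u-S_m)\,\mathbf 1\{t<\nu\le m\}. \tag{5}
$$

**A bounded test function.** Define $g=(X_\nu-1)/(X_\nu+1)$ and $g_t=\mathbb E_tg$. Then
$$
|g|\le1,\qquad \|g\|_2\le a,\qquad \mathbb E[(S_\nu-1)g]=a^2.
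$$
Moreover, $g_t=g$ on $\{\nu\le t\}$. Subtract (5) from (4), multiply by $g$, and take expectations:
$$
a^2=\mathbb E[d(0,N)g_0]+\sum_I\mathbb E[d(m,u)\Gamma_I], \tag{6}
$$
where
$$
\Gamma_I=(g_m-g_t)\mathbf 1\{\nu>m\}-g_t\mathbf 1\{t<\nu\le m\}.
$$

**Bounding one scale.** Consider the segments in $\mathcal I_{\ell+1}$. Their martingale increments $g_m-g_t$ are orthogonal, and $S_m\le4$ on $\{\nu>m\}$. At most one of these segments satisfies $t<\nu\le m$. For that segment, $m=\nu_\ell<N$ and $B$ holds. By (3),
$$
\sum_{I\in\mathcal I_{\ell+1}}\mathbb E[S_m\Gamma_I^2]\le b^2,\qquad b:=\sqrt{4a^2+(2a+\varepsilon)^2}.
$$
With $e=\sqrt{\mathbb E_mS_u}-X_m$, we have $|d(m,u)|\le e^2+2X_m|e|$ and $\mathbb Ee^2=c(m,u)$. Since $|\Gamma_I|\le2$, Cauchy–Schwarz bounds this scale's contribution to (6) by $2c_\ell+2b\sqrt{c_\ell}$. In the same way, the first term of (6) is at most $c_n+2a\sqrt{c_n}$.

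**Conclusion.** Summing over scales and using $\sum_\ell c_\ell\le\varepsilon^2$ gives
$$
a^2\le2\varepsilon^2+2\varepsilon\sqrt{4a^2+(2a+\varepsilon)^2}.
$$
This forces $a\le6.3\varepsilon$. Indeed, for $\varepsilon>0$ the right side divided by $a^2$ decreases in $a$ and is below one at $a=6.3\varepsilon$.

Outside $B$ we have $X_N=X_\nu$. On $B$ we have $(X_N-1)^2\le X_N^2+(X_\nu-1)^2$. A final use of (3) gives
$$
\|X_N-1\|_2^2\le a^2+(2a+\varepsilon)^2\le225\varepsilon^2. \qquad ∎
$$

**Proof of Lemma A.2.** Write $E_\theta(\mu\|\nu)=\sup_A(\mu(A)-\theta\nu(A))$. We use the identity (see Sason and Verdú, 2016)
$$
D_{\rm KL}(\mu\|\nu)=\int_1^\infty\Big(\frac{E_\theta(\mu\|\nu)}{\theta}+\frac{E_\theta(\nu\|\mu)}{\theta^2}\Big)\,d\theta. \tag{7}
$$
Fix an event $A$ and put $f(y)=K(A\mid y)$. Define $l_0=\min f$ and
$$
l_k(y)=\max\Big\{l_{k-1}(y),\ \max_{y':\,y'_{1:k}=y_{1:k}}f(y')-\gamma_k\Big\}.
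$$
By induction, $l_k$ depends only on $y_{1:k}$ and satisfies $l_k\le f\le l_k+\gamma_k$. Hence $l_r=f$ and $0\le l_k-l_{k-1}\le\gamma_{k-1}-\gamma_k$.

Since $l_0\ge0$, for $\theta\ge1$ we obtain
$$
\mathbb E_qf-\theta\,\mathbb E_pf\le\sum_{k=1}^r(\gamma_{k-1}-\gamma_k)\,E_\theta(q_{1:k}\|p_{1:k}).
$$
The same holds with $p$ and $q$ exchanged. Take the supremum over $A$ and integrate using (7):
$$
D_{\rm KL}(qK\|pK)\le\sum_{k=1}^r(\gamma_{k-1}-\gamma_k)(\kappa_1+\dots+\kappa_k)=\sum_{k=1}^r\gamma_{k-1}\kappa_k. \qquad ∎
$$

### A.4 Proof of the Lower Bound

We use two classical facts.

- **Hilbert's inequality.** The matrix $(1/(i+j+1))_{i,j\ge0}$ has operator norm at most $\pi$.
- **The Brascamp–Lieb (1976) inequality.** If a law on a cube has density proportional to $e^{-|\alpha|^2/2}$ times a log-concave function, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for smooth $f$.

**Construction.** Let $n$ be odd and $H=n(12n+1)$. A response has $n$ rounds. Round $j$ consists of an address $u_j\in\{\pm1\}^{12n}$ followed by an answer bit $b_j\in\{\pm1\}$.

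The prompt assigns an independent mark $\sigma(u_{1:i})$ to every address history with $1\le i\le n$. Each mark is standard normal conditioned on $[-1,1]$. The student emits uniform address bits and emits $b_j$ with mean
$$
m_j=\epsilon\sum_{i\le j}\frac{\sigma(u_{1:i})}{j-i+1},\qquad \epsilon=\frac1{2h_n},\qquad h_n=\sum_{i=1}^n\frac1i.
$$
Thus $|m_j|\le1/2$. Define $p$ by (1). Address bits are uniform under $p$ too, and both models give each value of an answer bit probability in $[1/4,3/4]$. Every ratio $\pi_0(y\mid x,s)/p(y\mid s)$ therefore lies in $[3^{-n},3^n]$.

To bound $\eta_{\rm opt}$, fix a prefix $s$ that contains $b_1,\dots,b_{r-1}$ but not $b_r$. Fix a teacher $q$ on its continuations, and write
$$
W=q/p(\cdot\mid s),\qquad \kappa=D_{\rm KL}(q\|p(\cdot\mid s)),\qquad Z=Z_{s,q}.
$$
In the next two steps the prompt has law $\mathcal D_s$. Let $\alpha$ collect all marks of rounds at most $r$, and set $\bar Z=\mathbb E[Z\mid\alpha]$.

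The law of $\alpha$ has density proportional to $e^{-|\alpha|^2/2}\prod_{j<r}(1+b_jm_j)$ on a cube, so Brascamp–Lieb applies. The later marks retain their independent prior laws.

**Earlier marks.** Since $\mathbb E\bar Z=1$,
$$
\mathbb E(\sqrt{\bar Z}-1)^2\le2\operatorname{Var}\sqrt{\bar Z}\le\tfrac12\,\mathbb E\frac{|\nabla\bar Z|^2}{\bar Z}. \tag{8}
$$
Condition on all marks and all remaining address bits, the latter drawn uniformly. Under the student, $(b_r,\dots,b_n)$ then has a product law $\rho$. Put $A=\mathbb E_\rho W$, so that $\bar Z=\mathbb E[A\mid\alpha]$. Addresses with $A=0$ contribute nothing below. Otherwise, let $\tilde m_j$ be the means under $\tilde\rho=\rho W/A$. Differentiation gives
$$
\frac{\partial A}{\partial m_j}=A\,\frac{\tilde m_j-m_j}{1-m_j^2}.
$$
Because $\rho$ is a product law, Pinsker's inequality and superadditivity of KL give $\sum_{j\ge r}(\tilde m_j-m_j)^2\le2D_{\rm KL}(\tilde\rho\|\rho)$.

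The nonzero part of the Jacobian of $(m_j)_{j\ge r}$ with respect to $\alpha$ is $(\epsilon/(j-i+1))_{i\le r\le j}$. Its norm is at most $\pi\epsilon$ by Hilbert's inequality. Hence
$$
\frac{|\nabla_\alpha A|^2}{A}\le\frac{32\pi^2\epsilon^2}{9}\,A\,D_{\rm KL}(\tilde\rho\|\rho).
$$
Cauchy–Schwarz gives $|\nabla\bar Z|^2/\bar Z\le\mathbb E[|\nabla_\alpha A|^2/A\mid\alpha]$. Also,
$$
\mathbb E[A\,D_{\rm KL}(\tilde\rho\|\rho)]=\kappa-\mathbb E[A\log A]\le\kappa.
$$
Substituting into (8) proves
$$
\mathbb E(\sqrt{\bar Z}-1)^2\le18\epsilon^2\kappa. \tag{9}
$$

**Later marks.** If $r=n$, then $Z=\bar Z$. Otherwise let $v$ consist of the remaining bits of $u_r$ and all of $u_{r+1}$. Under both the student and $p$, it is uniform on at least $2^{12n}$ values. Write
$$
Z=\sum_vq(v)Z_v,\qquad Z_v=\sum_yq(y\mid v)\frac{\pi_0(y\mid x,s)}{p(y\mid s)}.
$$
Each $Z_v$ has mean one. Given $\alpha$, the $Z_v$ are independent, because they involve disjoint sets of later marks.

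Replacing $q(\cdot\mid v)$ by $p(\cdot\mid s,v)$ would make $Z_v$ equal to one. Pinsker's inequality thus gives
$$
(Z_v-1)^2\le2\cdot9^n\kappa_v,\qquad \kappa_v=D_{\rm KL}\big(q(\cdot\mid v)\|p(\cdot\mid s,v)\big),
$$
and the chain rule gives $\sum_vq(v)\kappa_v\le\kappa$.

Call $v$ heavy if $q(v)>2^{-6n}$, and let $\theta$ be the total teacher mass of heavy values. Their likelihood ratios are at least $2^{6n}$. Writing KL with the nonnegative integrand $t\log t-t+1$ shows that
$$
\kappa\ge\theta(6n\log2-1)\ge3n\theta.
$$

Split $Z=Z'+Z''$ into its light and heavy parts, with conditional means $\bar Z',\bar Z''$ given $\alpha$. If $\theta\le1/2$, then $\bar Z'\ge3^{-n}/2$. Subadditivity of $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ and conditional independence give
$$
\mathbb E(\sqrt Z-\sqrt{\bar Z})^2
\le\mathbb E\frac{(Z'-\bar Z')^2}{\bar Z'}+\mathbb E[Z''+\bar Z'']
\le4\,(27/64)^n\kappa+2\theta.
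$$
If $\theta>1/2$, the left side is at most $2\le4\theta$. In both cases it is $O(\kappa/n)$.

Together with (2) and (9), this proves
$$
\eta_{\rm opt}\le36\epsilon^2+O(1/n)=O(1/\log^2H).
$$

**A teacher that one-pass decoders cannot follow.** Start from the empty prefix and define
$$
q(y)=p(y)\Big(1+\tfrac12\operatorname{sign}\sum_jb_j\Big).
$$
This is a probability law by symmetry, and $\kappa\le\chi^2(q\|p)=1/4$. It is the KL-regularized optimum, at $\beta=1/\log3$, for the reward that most answer bits equal $+1$.

Take the verifier $R=\mathbf 1\{T>0\}$, where
$$
T=\sum_jm_j=\sum_i\epsilon\,h_{n-i+1}\,\sigma(u_{1:i}).
$$
A one-pass decoder chooses $u_i$ before seeing any distribution that depends on a mark of round $i$. The marks along its output are therefore independent draws from their symmetric, continuous prior. Its score is exactly $1/2$.

Under the unguided student, the coefficients $\epsilon h_{n-i+1}$ are at most $1/2$, and their mean square tends to $1/4$. Given the marks and addresses, the variables $b_j-m_j$ are independent, centered, and bounded. Their average variance tends to one in probability, because $\mathbb Em_j^2=O(\epsilon^2)$ uniformly in $j$.

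The Lindeberg central limit theorem, applied to $T$ and conditionally to $\sum_j(b_j-m_j)$, shows that
$$
n^{-1/2}\Big(T,\ \sum_jb_j-T\Big)
$$
converges to independent centered normals with variances $\operatorname{Var}(\sigma)/4$ and $1$. It follows that $\mathbb E[\operatorname{sign}(T)\operatorname{sign}(\sum_jb_j)]$ has a strictly positive limit. Consequently,
$$
J^\star=\frac12+\frac14\,\mathbb E_{\mathcal D\otimes\pi_0}\Big[\operatorname{sign}(T)\operatorname{sign}\Big(\sum_jb_j\Big)\Big]\ge\frac12+c
$$
for a constant $c>0$ and all large odd $n$.

Steering is a one-pass decoder, so its squared Hellinger error is at least $c^2$. Hence $\eta_{\rm tok}\ge4c^2$, which completes the proof of Theorem 3. ∎
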